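# Identifying Causal Effects From Linear Proxies With a Single Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

When a confounder is hidden, noisy proxies for it may still determine the effect of a treatment. Deshpande, Wang, Sreenivas, Li and Kuleshov showed this for linear structural equations with three full-rank proxies. Their argument reconstructs a latent covariance matrix and inverts it. This paper proves their theorem by evaluating one scalar covariance in two models that fit the same data. The proof inverts no matrix, treats proxies of all dimensions at once, and yields the whole interventional distribution. It uses two of the three proxies and does not need the dimension of the confounder to be known.

## 1 Introduction

Observational studies must separate the effect of a treatment from the reasons it was given. Suppose we ask whether a drug shortens hospital stays. Frail patients may be more likely to receive the drug and also slower to recover. Frailty is not recorded, but laboratory panels and scans carry information about it.

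Deshpande et al. [1] develop generative models for such proxies. Their main theoretical guarantee (Theorem 2 of [1], restated in its appendix as Theorem 4) says that in a linear model, three conditionally independent full-rank proxies identify the causal effect. Their proof sketch, which extends Kuroki and Pearl [2], has four steps:

1. Write the effect using the back-door regression formula.
2. Convert this formula to the coordinates of one proxy.
3. Recover the remaining latent matrix from three cross-covariances.
4. Reduce the dimension of the proxies so that the matrices in steps 2 and 3 are invertible.

The proof below needs none of these steps. Given two models for the same data, we let the first remove the confounder from the treatment and the second remove it from the outcome. The covariance of the two residuals is zero in one model. In the other, it is a positive multiple of the difference between the two effects.

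**Contributions.** This paper (1) gives a short, elementary proof of the identifiability theorem of [1], and (2) derives a formula for the effect that contains the formula of [1] as a special case. The contribution is the proof. That two proxies suffice is already known [3], and the principle of pairing a treatment-side and an outcome-side correction comes from Kallus et al. [4]. Section 6 compares the arguments.

## 2 Background

**Notation.** As in the main text of [1], $t$ is a binary treatment, $y$ is a real outcome, $z$ is a hidden random vector, and $u,v,w$ are observed proxy vectors. For random vectors $\alpha,\beta$ we write $\operatorname{Cov}(\alpha,\beta)=\mathbb E[(\alpha-\mathbb E\alpha)(\beta-\mathbb E\beta)^\top]$.

**Structural Equations.** A structural model expresses each variable as a function of its causes and a noise term. The intervention $\mathrm{do}(t=s)$ replaces the equation for $t$ by the constant $s$. It changes neither the mechanism for $y$ nor the joint law of $z$ and any set $x$ of proxies, so

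$$p(y\mid x,\mathrm{do}(t=s))=\mathbb E\,[\,p(y\mid z,s)\mid x\,].$$

This is back-door adjustment. It settles the problem when the full model, including $z$, is given (Theorem 1 of [1]). Our concern is the case where only the law of the observed variables is given.

## 3 Causal Effect Identification With Linear Proxy Variables

### 3.1 Task Definition

A *linear proxy model* consists of the equations

$$
\begin{gathered}
u=Az+\varepsilon_u,\qquad v=Bz+\varepsilon_v,\qquad w=Cz+\varepsilon_w,\\
t=a^\top z+\varepsilon_t,\qquad y=\tau t+b^\top z+\varepsilon_y .
\end{gathered}
\tag{1}
$$

The six blocks $z,\varepsilon_u,\varepsilon_v,\varepsilon_w,\varepsilon_t,\varepsilon_y$ are square-integrable and pairwise uncorrelated, and $\operatorname{Var}(\varepsilon_t)>0$. Coordinates within a block may be correlated. Means are arbitrary, so the noises absorb any intercepts.

A quantity is *identifiable* in a class of models if any two members with the same observed law give it the same value. The task is to show that $P(y\mid\mathrm{do}(t=s))$ is identifiable when $A,B,C$ have rank $\dim z$.

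### 3.2 Relation to the Original Setting

**Binary Treatments.** The appendix of [1] uses equations (1) directly. Its main text instead draws $z\sim\mathcal N(0,I)$ and $t\sim\mathrm{Ber}(\pi(z))$, with the other noises drawn independently. This is also an instance of (1), for any function $\pi$. Put $a=\operatorname{Cov}(z,t)$ and $\varepsilon_t=t-a^\top z$. Then $\varepsilon_t$ is uncorrelated with $z$. Being a function of $(z,t)$, it is also uncorrelated with the other noises.

**Variation in the Treatment.** The condition $\operatorname{Var}(\varepsilon_t)>0$ is implicit in [1], whose formula has this variance as its denominator. For Gaussian $z$ it holds whenever $t$ is nonconstant, since an affine function of a Gaussian vector cannot take exactly two values.

The condition cannot be dropped. If $t=z$ is a fair coin, the equations $y=t+\varepsilon_y$ and $y=z+\varepsilon_y$ give the same observations and different effects.

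**Moments.** The argument in [1] also works with covariances. Appendix A shows that independent proxy and outcome noises need no moments at all.

## 4 Identifiability From a Single Covariance

### 4.1 Recovering Causal Effects

**Theorem 1.** *Among linear proxy models in which $A$ and $B$ have rank $\dim z$, the law of $(u,v,t,y)$ determines $\tau$ and $P(y\mid\mathrm{do}(t=s))$ for each $s$.*

**Proof.** Let $M$ and $M'$ be two such models with the same law of $(u,v,t,y)$, and mark the ingredients of $M'$ with primes. By the rank assumption, there are vectors $g,h$ with $g^\top B=a^\top$ and $h^\top A'=b'^\top$. The number

$$
\kappa=\operatorname{Cov}\big(\,t-g^\top v,\;\; y-\tau' t-h^\top u\,\big)
\tag{2}
$$

is a covariance of fixed functions of $(u,v,t,y)$, so it is the same in both models.

- In $M'$, the second argument is $\varepsilon'_y-h^\top\varepsilon'_u$. This is uncorrelated with $t$ and $v$, so $\kappa=0$.
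- In $M$, the first argument is $\varepsilon_t-g^\top\varepsilon_v$. This is uncorrelated with $u$ and with $y-\tau t=b^\top z+\varepsilon_y$, and its covariance with $t$ is $\operatorname{Var}(\varepsilon_t)$. So $\kappa=(\tau-\tau')\operatorname{Var}(\varepsilon_t)$.

Hence $\tau=\tau'$. The outcome under $\mathrm{do}(t=s)$ is $\tau s+b^\top z+\varepsilon_y=y+\tau(s-t)$, which therefore has the same law in both models. ∎

This proves the theorem of [1], which assumes in addition that $w$ is observed and that $C$ has full rank. The confounders in $M$ and $M'$ may have different dimensions. The proof does not depend on anything below.

### 4.2 Computing Causal Effects

The treatment residual in (2) also gives an explicit formula.

**Theorem 2.** *Under the assumptions of Theorem 1, the linear system $\operatorname{Cov}(u,v)\,g=\operatorname{Cov}(u,t)$ has a solution. For every solution, $r=t-g^\top v$ satisfies $\operatorname{Cov}(t,r)>0$ and*

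$$
\tau=\frac{\operatorname{Cov}(y,r)}{\operatorname{Cov}(t,r)} .
\tag{3}
$$

**Proof.** For any $g$, the variable $r$ is uncorrelated with $\varepsilon_u$ and $\varepsilon_y$, and $\operatorname{Cov}(\varepsilon_t,r)=\operatorname{Var}(\varepsilon_t)$. The system says that $\operatorname{Cov}(u,r)=A\operatorname{Cov}(z,r)$ vanishes. Since $A$ is injective, this is equivalent to $\operatorname{Cov}(z,r)=0$, which holds when $g^\top B=a^\top$. For any solution, equations (1) now give $\operatorname{Cov}(t,r)=\operatorname{Var}(\varepsilon_t)>0$ and $\operatorname{Cov}(y,r)=\tau\operatorname{Cov}(t,r)$. ∎

**The Three-Proxy Formula.** Suppose that $A,B,C$ and $\Sigma=\operatorname{Cov}(z,z)$ are square and invertible. Up to the naming of the proxies, the formula in [1] is the ratio (3) with $g=K^{-1}\operatorname{Cov}(v,t)$, where

$$K=\operatorname{Cov}(v,w)\operatorname{Cov}(u,w)^{-1}\operatorname{Cov}(u,v)=B\Sigma B^\top .$$

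Because $\operatorname{Cov}(v,t)=B\Sigma a$, this vector satisfies $g^\top B=a^\top$. The third proxy thus supplies another way to compute a vector that the first two already determine.

## 5 Synthetic Demonstration

An exact example shows why it helps to avoid dimension reduction. Let $z\sim\mathcal N(0,1)$, $t=\mathbf 1\{z>0\}$ and $y=\tau t+z+\varepsilon_y$. Take $A=B=C=(1,0)^\top$, with independent proxy noises of covariance $\operatorname{diag}(1,4)$. Here $a=1/\sqrt{2\pi}$, and the unadjusted difference in mean outcomes is $\tau+4a$.

Each proxy has covariance $\operatorname{diag}(2,4)$, so its leading principal component is pure noise. Principal component analysis, one of the reductions suggested in [1], would therefore discard the confounder. A valid reduction exists, but finding one is a further step in that argument.

Theorem 2 applies directly. We have $\operatorname{Cov}(u,v)=\operatorname{diag}(1,0)$ and $\operatorname{Cov}(u,t)=(a,0)^\top$, so the solutions are $g=(a,c)^\top$ for $c\in\mathbb R$. Each gives

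$$\operatorname{Cov}(t,r)=\tfrac14-\tfrac1{2\pi},\qquad \operatorname{Cov}(y,r)=\tau\left(\tfrac14-\tfrac1{2\pi}\right).$$

## 6 Related Work

**Covariance Formulas.** Kuroki and Pearl [2] treat a scalar confounder, and Zhao [5] rederives their formula from a tetrad constraint. For vector confounders, Xie et al. [6, Proposition 2] express the effect as a ratio of determinants, using two proxies of dimension exactly $\dim z$. To obtain Theorem 1 from that formula, one must still reduce the proxies to this dimension and show that the denominator is nonzero. Our proof has no reduction step, and it divides only by $\operatorname{Var}(\varepsilon_t)$.

**Proxies as Instruments.** The shortest earlier argument we know substitutes one proxy for the confounder and uses the other as an instrument [7, 8], [9, Theorem 12.5.1]. It shows that $y-\tau t-h^\top u$ is uncorrelated with $(t,v)$ for some $h$. Our calculation in $M'$ is this step.

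It then remains to show that these moment equations determine $\tau$. The usual instrumental-variable rank condition fails whenever $\dim u>\dim z$, because $\operatorname{Cov}((t,v),(t,u))$ has rank at most $1+\dim z$. Deaner [3, Theorem 1 and Corollary 1] covers this case, with $\dim z$ unknown, and his is the closest earlier result. He uses a reduced-rank moment system, under rank conditions imposed after the treatment is partialled out. Those conditions would in turn have to be derived from the hypotheses of [1]. Our calculation in $M$ replaces all of this rank analysis.

**Bridge Functions.** Miao et al. [10] prove nonparametric identification from two proxies under completeness conditions. Kallus et al. [4] replace completeness by the existence of both an outcome bridge and a treatment bridge, neither necessarily unique. Our proof follows their principle. Their treatment bridge, however, represents an inverse propensity score. Its existence does not follow from the rank hypotheses, and it fails in Section 5, where the propensity is always $0$ or $1$. We need only solve $g^\top B=a^\top$.

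**Residual Products.** Multiplying a treatment residual by an outcome residual is classical in estimation [11], and doubly robust estimators for proxies appear in [3, 12]. Equation (2) is such a product, with its two residuals taken from competing models. Theorem 2 uses a proxy to certify that confounding has been removed, an idea also present in the work of Tien [13] and Jung [14].

## 7 Discussion

**Rank Assumptions.** The proof of Theorem 1 uses full rank only to find $g$ and $h$. It therefore holds for the larger class of models in which $a^\top$ lies in the row space of $B$ and $b^\top$ lies in the row space of $A$.

**Missing Modalities.** The interventional outcome equals $y+\tau(s-t)$ for each individual. Its law conditional on any subset of the observed proxies is therefore identified too.

**Limitations.** The argument relies on the linear proxy and outcome equations in (1), as does the theorem it reproves. It gives no guarantee for the neural models of [1], and it says nothing about finite-sample error.

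## 8 Conclusion

Two linear proxy models that agree on the data must agree on the covariance (2), and this forces them to agree on the causal effect. The identifiability theorem of Deshpande et al. thus follows from the solvability of two linear systems and the bilinearity of covariance.

## Appendix A: Noise Without Moments

A Gaussian confounder and a binary treatment are always square-integrable, but the other noises might not be. When those noises are independent, the same proof applies with $\kappa$ read from a characteristic function.

**Theorem 3.** *Theorem 1 also holds for the class of models (1) in which:*

- *$z$ is square-integrable, $\operatorname{Cov}(z,\varepsilon_t)=0$ and $\operatorname{Var}(\varepsilon_t)>0$;*
- *$(z,t),\varepsilon_u,\varepsilon_v,\varepsilon_y$ are mutually independent, with no moment condition on the last three.*

**Proof.** Choose $M,M',g,h$ as before. Let $\alpha,\beta$ be the two arguments in (2), and let $\varphi$ be their joint characteristic function. Near the origin, define

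$$F(\lambda,\mu)=\frac{\varphi(\lambda,\mu)}{\varphi(\lambda,0)\,\varphi(0,\mu)} .$$

This function is the same in both models.

In either model, using its own noises, write $\alpha=\alpha_0-g^\top\varepsilon_v$ and $\beta=\beta_0+(\varepsilon_y-h^\top\varepsilon_u)$. Here $\alpha_0,\beta_0$ are linear functions of that model's $(z,t)$, so they are square-integrable.

By independence, the characteristic functions of the two noise terms cancel from $F$. We may therefore compute $F$ from $(\alpha_0,\beta_0)$ alone, and differentiation gives

$$-\partial_\lambda\partial_\mu F(0,0)=\operatorname{Cov}(\alpha_0,\beta_0).$$

In $M'$ we have $\beta_0=0$, so this number is zero. In $M$ we have $\alpha_0=\varepsilon_t$ and $\beta_0=(\tau-\tau')t+(b-A^\top h)^\top z$, so it equals $(\tau-\tau')\operatorname{Var}(\varepsilon_t)$. Thus $\tau=\tau'$, and $y+\tau(s-t)$ has the same law in both models. ∎
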